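\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\PneNP}{\mathrm{P}\neq\mathrm{NP}}

\title{Approximation Thresholds for Network Inspection\\ with Heterogeneous Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero-sum inspection game of McCann and Dahan, in which a defender positions sensors of accuracies $\lambda_1\ge\lambda_2\ge\cdots$ against a strategic attacker, and we allow arbitrary monitoring sets. We ask what fraction of the equilibrium detection rate can be guaranteed in polynomial time, over all networks and attack budgets, for large fleets of a given composition. Assuming $\PneNP$, the answer for every composition is $1-\Theta(\eta)$, with absolute constants. Here $\eta$ is the largest squared Hellinger distance between the detection laws of the $k$-th and the $2k$-th best sensors. When the accuracies are within a factor of two of each other, the answer is exactly the root $\alpha\in(0,1)$ of $\prod_k(1-\alpha\lambda_k)=\exp(-\sum_k\lambda_k)$. For imperfect sensors, we also determine the best approximation factor for the expected number of undetected attacks, up to a factor subexponential in the overlap of the monitoring sets. One deterministic algorithm attains all these guarantees.
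\end{abstract}

\section{Introduction}

Operators of water, gas, and power networks protect many components with few sensors, and these sensors are seldom equally reliable. An operator who faces a strategic adversary must therefore decide how often to inspect each location, and with which sensor.

McCann and Dahan \cite{MD} modeled this decision as a zero-sum game, extending the perfect-detection model of \cite{DSA}. They solved the game when the monitoring sets are disjoint. For overlapping sets they proposed a heuristic, and left performance guarantees for future work. Our aim is to find the best guarantees that any efficient method can give, as a function of the sensors' accuracies.

The closest earlier results concern identical sensors. Randomized sensor placement then admits a $1-1/e$ approximation \cite{KRG}, a factor that is optimal for maximum coverage \cite{Feige}. If all sensors have accuracy $\lambda$, the optimal factor for expected coverage is $(1-e^{-\lambda})/\lambda$ \cite{DMMS,BFF}. The factor $1-1/e$ can also be beaten on geometric set systems \cite{CDRS,BCM}. For the number of undetected attacks, Bahamondes and Dahan \cite{BD} treat identical detectors with location-specific detection probabilities. Their guarantees depend on the curvature of the payoff function, as do the general bounds of \cite{SVW}. We know of no earlier approximation threshold that accounts for the composition of a heterogeneous fleet.

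We make three contributions. The algorithmic statements are unconditional, and their optimality assumes $\PneNP$. First, for every fleet composition, we determine up to absolute constants the fraction of the equilibrium detection rate that an efficient algorithm must give up. It is governed by how much the accuracy falls when the rank of a sensor doubles. In particular, the game can be solved almost optimally on every network when accuracies fall gradually, even if the best sensors are perfect. Second, we give the exact threshold when the accuracies are within a factor of two, and for all fleets when sensors may share a node. Third, for imperfect sensors, we show that the approximability of the number of undetected attacks is decided by the arithmetic and geometric means of the best sensors' miss probabilities.

Our algorithm solves a convex program and rounds it by random exchanges of sensors, an adaptation of pipage rounding \cite{AS}. The lower bounds use reductions from Max-Cut, from maximum coverage \cite{Feige,FLT}, and from Label Cover. The last one combines standard long-code decoding \cite{Hastad} with the change of measure used in large deviations. Related hardness results for coloring hypergraphs of low discrepancy appear in \cite{BGL}.

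Section~\ref{sec:problem} describes the game, and Section~\ref{sec:results} states the thresholds. Section~\ref{sec:alg} presents the algorithm and its analysis. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Problem Description}\label{sec:problem}

A network has a set $V$ of $n$ nodes, a set $E$ of components, and rational coefficients $p_{ve}\in[0,1]$. The \emph{monitoring set} of node $v$ is $E_v=\{e:p_{ve}>0\}$. The \emph{overlap} $d$ is the largest number of monitoring sets that contain the same component. We write $[k]=\{1,\dots,k\}$.

A \emph{fleet} is a sequence of rational accuracies $1\ge\lambda_1\ge\dots\ge\lambda_{b_1}>0$. We put $\Lambda=\sum_k\lambda_k$, $\lambda_k=0$ for $k>b_1$, and $\lambda(x)=\lambda_{\lceil x\rceil}$ for real $x>0$. Sensor $k$ at node $v$ detects an attack on $e$ with probability $p_{ve}\lambda_k$, independently of the other sensors. The model of \cite{MD} is the case $p_{ve}\in\{0,1\}$, and all our lower bounds hold there. General coefficients let our algorithm also cover the model of \cite{BD}.

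The defender \textbf{P1} selects a positioning $s$ with at most one sensor per node. Sensors may be left unused, so we allow $b_1>n$. Let $Y_v(s)$ be the accuracy at node $v$, or $0$ if $v$ is empty. An attack on $e$ is missed with probability $f_e(Y(s))$, where
\[
f_e(y)=\prod_{v\in V}(1-p_{ve}y_v).
\]
Since $f_e$ is nonincreasing, \textbf{P1} loses nothing by taking $Y(s)$ to be a permutation of $(\lambda_1,\dots,\lambda_n)$. The attacker \textbf{P2} selects a set $T$ of $b_2\le|E|$ components; using fewer never helps him. For mixed strategies $\sigma^1$ and $\sigma^2$, \textbf{P1} minimizes and \textbf{P2} maximizes the expected fraction of undetected attacks,
\[
u_\lambda(\sigma^1,\sigma^2)=\frac1{b_2}\,\Ex\sum_{e\in T}f_e(Y(s)).
\]
Let $u^*_\lambda$ be the value of the game, $\overline u_\lambda(\sigma^1)=\max_Tu_\lambda(\sigma^1,T)$, and $\underline u_\lambda(\sigma^2)=\min_su_\lambda(s,\sigma^2)$. Thus $\underline u_\lambda(\sigma^2)\le u^*_\lambda\le\overline u_\lambda(\sigma^1)$. The \emph{equilibrium detection rate} is $1-u^*_\lambda$. Algorithms return strategies as explicit lists, so $\overline u_\lambda(\sigma^1)$ can be evaluated by sorting the components' miss probabilities.

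For a fixed number of sensors, the game is a linear program of polynomial size in $\sigma^1$ and the attack marginals. We therefore fix the composition of the fleet and let its size grow. Let $\lambda^{[t]}$ consist of $t$ copies of each sensor of $\lambda$. The \emph{detection threshold} $\alpha^*(\lambda)$ is the supremum of the numbers $\beta$ for which some polynomial-time algorithm, given any fleet $\lambda^{[t]}$, any network, and any $b_2$, returns $\sigma^1$ with
\[
1-\overline u_{\lambda^{[t]}}(\sigma^1)\ \ge\ \beta\,\big(1-u^*_{\lambda^{[t]}}\big).
\]

\section{Approximation Thresholds for Arbitrary Monitoring Sets}\label{sec:results}

Consider the arithmetic and geometric means of the miss probabilities of the best $x$ sensors:
\[
A_\lambda(x)=\frac1x\int_0^x(1-\lambda(r))\,dr,\qquad
G_\lambda(x)=\exp\Big(\frac1x\int_0^x\ln(1-\lambda(r))\,dr\Big).
\]
Replacing $\lambda$ by $\lambda^{[t]}$ only rescales $x$. Writing $\beta\lambda$ for the accuracies $\beta\lambda_k$, we define
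\begin{align*}
\alpha(\lambda)&=\max\{\beta\in[0,1]: G_{\beta\lambda}(x)\ge A_\lambda(x)\text{ for all }x>0\},\\
\eta(\lambda)&=\max_{k\in[b_1]}\Big\{\big(\sqrt{\lambda_k}-\sqrt{\lambda_{2k}}\big)^2+\big(\sqrt{1-\lambda_{2k}}-\sqrt{1-\lambda_k}\big)^2\Big\}.
\end{align*}
The first quantity is the guarantee of our algorithm. The second is the largest squared Hellinger distance between the Bernoulli laws with parameters $\lambda_k$ and $\lambda_{2k}$.

\begin{theorem}\label{thm:hell}
There are absolute constants $c,C>0$ such that every fleet $\lambda$ satisfies
\[
\alpha^*(\lambda)\ \ge\ \alpha(\lambda)\ \ge\ \max\{1-1/e,\ 1-C\eta(\lambda)\}
\]
and, if $\PneNP$,
\[
\alpha^*(\lambda)\ \le\ 1-c\,\eta(\lambda).
\]
\end{theorem}

For identical sensors, $\eta$ is of the order of their accuracy, so only weak sensors make the game easy. A heterogeneous fleet can be easy for another reason. Its threshold is close to $1$ precisely when, for every $k$, the $2k$-th best sensor is nearly as accurate as the $k$-th.

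\begin{example}
Let $b_1=2^r-1$ and $\lambda_k=1-\lfloor\log_2k\rfloor/r$. This fleet has a perfect sensor and about $\sqrt{b_1}$ sensors of accuracy at least $1/2$. We have $1/r\le\eta\le2/r$, so the algorithm gives up only a fraction $O(1/\log b_1)$ of the equilibrium detection rate, on every network. Since bounded $r$ can be handled exactly, this family of fleets admits a polynomial-time approximation scheme for the detection rate. \hfill$\triangle$
\end{example}

For many fleets the threshold can be found exactly. Let $\alpha_\infty(\lambda)$ be the unique $\beta\in(0,1)$ such that
\[
\prod_{k=1}^{b_1}(1-\beta\lambda_k)=e^{-\Lambda}.
\]
Letting $x\to\infty$ in the definition of $\alpha(\lambda)$ shows that $\alpha(\lambda)\le\alpha_\infty(\lambda)<1$.

\begin{theorem}\label{thm:exact}
Assume $\PneNP$. Then $\alpha^*(\lambda)\le\alpha_\infty(\lambda)$ for every fleet. If $\lambda_{b_1}\ge\lambda_1/2$, then
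\[
\alpha^*(\lambda)=\alpha(\lambda)=\alpha_\infty(\lambda).
\]
In the variant where every node may receive any number of sensors, the detection threshold equals $\alpha_\infty(\lambda)$ for every fleet.
\end{theorem}

\begin{example}
The largest fleet in the computational study of \cite{MD} has $\lambda_k=1-0.05(k-1)$ for $k\in[10]$. Its threshold is $\alpha_\infty\approx0.682$. Next, take one perfect sensor and $m^2$ sensors of accuracy $1/m$. As $m\to\infty$, we have $\alpha_\infty\to1$ and $\eta\to2$. This fleet is thus easy when sensors may share nodes, and remains hard when they may not. In particular, $\alpha^*=\alpha_\infty$ does not hold for all fleets. \hfill$\triangle$
\end{example}

We now turn to the number of undetected attacks. Here we let the defender own a fleet $\mu$ and compare her with the equilibrium of a possibly different fleet $\lambda$.

\begin{theorem}\label{thm:miss}
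Let $\mu,\lambda$ be fleets with $\lambda_1<1$, and let $K\ge1$ and $\gamma\in(0,1]$ be rational. Consider the condition
\begin{equation}\label{eq:cond}
A_\mu(x)\le K\,G_\lambda(x)^\gamma\qquad\text{for all }x>0.
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:cond} holds, then for any network, any $b_2$, and any $\varepsilon>0$, one can compute a strategy $\sigma^1$ for the fleet $\mu$ and an attack strategy $\sigma^2$ such that
\[
\overline u_\mu(\sigma^1)\le K^d\,\underline u_\lambda(\sigma^2)^\gamma+\varepsilon\le K^d(u^*_\lambda)^\gamma+\varepsilon.
\]
The algorithm is deterministic. Its running time is polynomial in the input size, including the fleets, and in $\log(1/\varepsilon)$.
\item[(b)] If \eqref{eq:cond} fails and $\PneNP$, then for every sufficiently large $d$, no polynomial-time algorithm achieves $\overline u_{\mu^{[t]}}(\sigma^1)\le2K^d(u^*_{\lambda^{[t]}})^\gamma$ for all $t$ and all networks of overlap $d$. This holds even for $b_2=1$.
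\end{enumerate}
\end{theorem}

Take $\mu=\lambda$. With $\gamma=1$, the theorem says that the best approximation factor for the number of undetected attacks is $\kappa^{d-o(d)}$, where $\kappa=\sup_xA_\lambda(x)/G_\lambda(x)$. With $K=1$, it gives a guarantee $(u^*_\lambda)^\gamma$ that does not depend on the overlap, and the best exponent is $\inf_x\ln A_\lambda(x)/\ln G_\lambda(x)$.

For identical sensors, $\kappa$ is Specht's ratio \cite{Specht}. With accuracy $1/2$ and $d=10$ we obtain a factor below $1.82$. The curvature of such an instance can be $1-2^{-9}$, for which the best curvature-based factor \cite{SVW} is about $189$.

With $K=\gamma=1$, condition \eqref{eq:cond} reads $A_\mu\le G_\lambda$. This is what $\mu$ needs in order to match $\lambda$ efficiently. Without a limit on computation, the geometric mean is replaced by the arithmetic mean:

\begin{proposition}\label{prop:major}
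We have $u^*_\mu\le u^*_\lambda$ for all networks and all $b_2$ if and only if $A_\mu(x)\le A_\lambda(x)$ for all $x>0$.
\end{proposition}

\section{General Case Approximation}\label{sec:alg}

\subsection{Solution Approach}

The cycling strategies of \cite{MD} average the accuracies of several sensors over several nodes. We first show that such averaging is never harmful, even if the monitoring sets overlap.

\begin{lemma}\label{lem:round}
Let $y\in[0,1]^V$ be rational, with $\sum_{v\in J}y_v\le\sum_{k\le|J|}\mu_k$ for all $J\subseteq V$. One can compute in polynomial time a strategy for the fleet $\mu$, supported on at most $|E|+1$ positionings, that misses each component $e$ with probability at most $f_e(y)$.
\end{lemma}

\begin{proof}
Replace each $y_v$ by $\max\{y_v,y_0\}$, with $y_0$ chosen so that $\sum_vy_v=\sum_{k\le n}\mu_k$. This does not increase any $f_e(y)$. It also preserves the hypothesis: over the raised coordinates, the sum of the $j$ largest entries is linear in $j$, while $\sum_{k\le j}\mu_k$ is concave in $j$.

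Now $y$ is majorized by $(\mu_1,\dots,\mu_n)$. By the Hardy--Littlewood--P\'olya construction \cite[Lemma 2.B.1]{MOA}, there are vectors $y^0,\dots,y^r=y$ with $r<n$, where $y^0$ is a permutation of $(\mu_1,\dots,\mu_n)$ and
\[
y^i=(1-\theta_i)y^{i-1}+\theta_i\tau_iy^{i-1}
\]
for a transposition $\tau_i$ and some $\theta_i\in[0,1]$. Each step makes one more coordinate agree with $y$, so these vectors have polynomial size.

Fix a permutation $\pi$. On the segment from $\pi y^{i-1}$ to $\pi\tau_iy^{i-1}$, the function $f_e$ is a nonnegative constant times two affine functions with slopes of opposite signs. It is therefore concave there, and
\begin{equation}\label{eq:swap}
(1-\theta_i)f_e(\pi y^{i-1})+\theta_if_e(\pi\tau_iy^{i-1})\le f_e(\pi y^i).
\end{equation}
For $i=r,\dots,0$, we maintain a distribution on at most $|E|+1$ permutations such that $\Ex f_e(\pi y^i)\le f_e(y)$ for all $e$. We start from the identity. To pass from $i$ to $i-1$, we allow both $\pi$ and $\pi\tau_i$ for each $\pi$ in the support. The required inequalities form a linear program of polynomial size, which is feasible by \eqref{eq:swap}. A basic solution has at most $|E|+1$ positive entries. At $i=0$, the vectors $\pi y^0$ are positionings.
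\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:major}]
If $A_\mu\le A_\lambda$, then Lemma~\ref{lem:round} applies to the accuracy vector of every positioning of $\lambda$. Mixing the resulting strategies gives $u^*_\mu\le u^*_\lambda$. Conversely, $j$ nodes with one private component each and $b_2=j$ give $u^*_\lambda=A_\lambda(j)$. Integer values of $x$ suffice because $xA_\lambda(x)$ is linear between consecutive integers.
\end{proof}

To choose $y$, we average on a logarithmic scale. Let $a_k=-\ln(1-\lambda_k)$, and let $\mathcal Z$ be the convex hull of the permutations of $(a_1,\dots,a_n)$. Let $\mathcal T=\{\rho\in[0,1]^E:\sum_e\rho_e=b_2\}$, which is the convex hull of the attack plans. Consider
\[
(\mathcal C)\qquad \min_{z\in\mathcal Z}\ \max_{\rho\in\mathcal T}\ \frac1{b_2}\sum_{e\in E}\rho_eF_e(z),
\qquad F_e(z)=\prod_{v\in V}\big(1-p_{ve}+p_{ve}e^{-z_v}\big).
\]
Each factor of $F_e$ is log-convex, so $F_e$ is convex and $(\mathcal C)$ has a saddle point.

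\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}
\Input{Network, attack budget $b_2$, and $\mu,\lambda,K,\gamma$ satisfying \eqref{eq:cond}}
\KwResult{Inspection strategy $\sigma^1$ for the fleet $\mu$, and attack strategy $\sigma^2$}
Compute a saddle point $(z,\rho)$ of $(\mathcal C)$\;
Set $y_v\gets\max\{0,\,1-Ke^{-\gamma z_v}\}$ for all $v\in V$\;
Construct $\sigma^1$ from $y$ by Lemma~\ref{lem:round}\;
Write $\rho$ as a convex combination $\sigma^2$ of attack plans\;
\caption{Convex relaxation and exchange rounding}\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:miss}(a)]
Let $\ell$ be the value of $(\mathcal C)$. If $Y$ is a permutation of $(\lambda_1,\dots,\lambda_n)$, then $z'_v=-\ln(1-Y_v)$ defines a point of $\mathcal Z$ with $F_e(z')=f_e(Y)$. Hence $\underline u_\lambda(\sigma^2)\ge\ell$.

Next we check the hypothesis of Lemma~\ref{lem:round}. It suffices to consider a set $J$ of $j$ nodes on which $y$ is positive. Since $\sum_{v\in J}z_v\le\sum_{k\le j}a_k$, Jensen's inequality and \eqref{eq:cond} give
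\[
\sum_{v\in J}y_v=j-K\sum_{v\in J}e^{-\gamma z_v}\le j\big(1-KG_\lambda(j)^\gamma\big)\le j\big(1-A_\mu(j)\big)=\sum_{k\le j}\mu_k.
\]
For $p\in[0,1]$, the inequality $K\ge1$ and the concavity of $r\mapsto r^\gamma$ give
\[
1-py_v\le K\big(1-p+pe^{-\gamma z_v}\big)\le K\big(1-p+pe^{-z_v}\big)^\gamma.
\]
At most $d$ nodes have $p_{ve}>0$, so $f_e(y)\le K^dF_e(z)^\gamma$. For every attack plan $T$, we conclude that
\[
u_\mu(\sigma^1,T)\le\frac{K^d}{b_2}\sum_{e\in T}F_e(z)^\gamma\le K^d\Big(\frac1{b_2}\sum_{e\in T}F_e(z)\Big)^\gamma\le K^d\ell^\gamma.
\]

It remains to discuss precision. Round the $a_k$ and the $y_v$ down to multiples of a small rational $\varepsilon'$; this preserves the hypothesis of Lemma~\ref{lem:round}. The ellipsoid method \cite{GLS} finds $\varepsilon'$-optimal points $z$ and $\rho$ in time polynomial in the input size and $\log(1/\varepsilon')$. The functions $F_e$ and $f_e$ are $1$-Lipschitz in each coordinate, and $\ell\ge(1-\lambda_1)^n$. The total error is thus $O(nK^d(1-\lambda_1)^{-n}\varepsilon')$, and polynomially many bits make it at most $\varepsilon$.
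\end{proof}

\subsection{Detection Performance}\label{sec:det}

We first show that $\alpha^*(\lambda)\ge\alpha(\lambda)$. For rational $0<\beta\le\alpha(\lambda)$, run Algorithm~\ref{alg} with owned fleet $\lambda^{[t]}$, benchmark fleet $\beta\lambda^{[t]}$, and $K=\gamma=1$. A product of nonnegative, nonincreasing affine functions of $\beta$ is convex, so
\begin{equation}\label{eq:thin}
f_e(\beta Y)\le1-\beta+\beta f_e(Y).
\end{equation}
Theorem~\ref{thm:miss}(a) then yields, for the fleet $\lambda^{[t]}$,
\[
1-\overline u(\sigma^1)\ge\beta\big(1-\underline u(\sigma^2)\big)-\varepsilon\ge\beta(1-u^*)-\varepsilon.
\]
If $1-u^*>0$, then placing one best sensor uniformly at random shows that $1-u^*\ge\lambda_1p_{\min}/(nb_2)$, where $p_{\min}$ is the least positive coefficient. The term $\varepsilon$ can therefore be absorbed into any factor smaller than $\beta$.

For $\beta=1-1/e$ we have $1-\beta y\ge e^{-y}$ on $[0,1]$. Hence $G_{\beta\lambda}\ge e^{-(1-A_\lambda)}\ge A_\lambda$, and $\alpha(\lambda)\ge1-1/e$.

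For the rest of Theorem~\ref{thm:hell}, write $X(x)=1-\lambda(x)$ and
\[
\eta_0=\max_k\big(\sqrt{\lambda_k}-\sqrt{\lambda_{2k}}\big)^2,\qquad
\eta_1=\max_k\big(\sqrt{X(2k)}-\sqrt{X(k)}\big)^2.
\]
Both are positive, and $\max\{\eta_0,\eta_1\}\le\eta\le\eta_0+\eta_1$. Since $\lceil2x\rceil\le2\lceil x\rceil$, these maxima do not change if $k$ ranges over all positive reals. Let $U$ be uniform on $(0,1)$ and $I=\lceil\log_2(1/U)\rceil$, so that $\Pr(I=i)=2^{-i}$ for $i\ge1$. Doubling $xU$ a total of $I$ times gives
\begin{equation}\label{eq:chain}
\sqrt{\lambda(xU)}\le\sqrt{\lambda(x)}+I\sqrt{\eta_0},\qquad
\sqrt{X(x)}\le\sqrt{X(xU)}+I\sqrt{\eta_1}.
\end{equation}

\begin{lemma}\label{lem:upper}
With $C=162\,\Ex I^6$, every fleet satisfies $\alpha(\lambda)\ge1-C\eta$.
\end{lemma}

\begin{proof}
We may assume that $\beta=1-C\eta$ is positive, so that $\eta\le1/2$. Fix $x>0$ and put
\[
Y=\lambda(xU),\qquad m=\Ex Y,\qquad S=1-\beta Y,\qquad D=Y-\lambda(x)\in[0,Y].
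\]
Then $S\ge\max\{1-Y,\eta\}$ and $\Ex S=A_\lambda(x)+C\eta m$. The geometric mean of $S$ is at least its harmonic mean, which equals $\Ex S-\min_r\Ex[(S-r)^2/S]$. Taking $r=1-\beta\lambda(x)$, we obtain
\[
G_{\beta\lambda}(x)\ge A_\lambda(x)+C\eta m-\Ex[D^2/S].
\]
It suffices to prove that $\Ex[D^2/S]\le C\eta m$.

Suppose first that $m\ge\eta$. By \eqref{eq:chain},
\[
D\le2I\sqrt{\eta Y}\qquad\text{and}\qquad D\le2I\sqrt{\eta(1-Y)}+I^2\eta\le3I^2\sqrt{\eta S}.
\]
Use the first bound when $Y\le1/2$, in which case $S\ge1/2$, and the second when $Y>1/2$. In both cases $D^2/S\le18\eta I^4Y$. As $\lambda(x)\le m$ and $\eta\le m$, \eqref{eq:chain} also gives $Y\le4I^2m$. Hence $\Ex[D^2/S]\le72\eta m\,\Ex I^6$.

Suppose now that $m<\eta$, and let $x'=xm/\eta<x$. By monotonicity, $\lambda(x')\le xm/x'=\eta$. When $xU>x'$, we have $Y\le\eta$ and $D^2/S\le2\eta Y$, so this event contributes at most $2\eta m$. The complementary event has probability $m/\eta$. Conditioned on it, $Y=\lambda(x'U')$ with $U'$ uniform, so $Y\le4\eta I'^2$ by \eqref{eq:chain}, where $I'$ has the law of $I$. Distinguishing again between $Y\le1/2$ and $Y>1/2$,
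\[
D^2/S\le2Y^2+2Y^3/\eta\le160\,\eta^2I'^6.
\]
The two contributions sum to at most $C\eta m$.
\end{proof}

The next lemma gives the algorithmic statements of Theorem~\ref{thm:exact}.

\begin{lemma}\label{lem:exact}
If $\lambda_{b_1}\ge\lambda_1/2$, then $\alpha(\lambda)=\alpha_\infty(\lambda)$. If sensors may share nodes, then every factor below $\alpha_\infty(\lambda)$ is attainable in polynomial time for every fleet.
\end{lemma}

\begin{proof}
For $x\ge b_1$ we have $G_{\alpha_\infty\lambda}(x)=e^{-\Lambda/x}\ge1-\Lambda/x=A_\lambda(x)$. For $x<b_1$, put $r=\lambda_1/2$, $s=1-e^{-r}<0.4$, and $\beta=s/r$. All accuracies lie in $[r,2r]$. On this interval $-\ln(1-\beta y)/y$ increases from $1$, so $\alpha_\infty\le\beta$.

Let $Y=\lambda(xU)$. The variable $1-\beta Y$ lies in $[1-2s,1-s]$ and has variance at most $s^2/4$. By the inequality of Cartwright and Field \cite{CF}, the arithmetic mean of a positive variable exceeds its geometric mean by at most its variance divided by twice its minimum. Also, $(1-\beta)\Ex Y\ge r-s\ge s^2/2+s^3/3$. Therefore
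\[
G_{\alpha_\infty\lambda}(x)-A_\lambda(x)\ge G_{\beta\lambda}(x)-A_\lambda(x)\ge\frac{s^2}2+\frac{s^3}3-\frac{s^2}{8(1-2s)}\ge0,
\]
where the last step uses $4-16s/3-16s^2/3\ge1$ for $0\le s\le0.4$.

If sensors may share nodes, fix $\beta<\alpha_\infty$. Solve $(\mathcal C)$ over $\{z\ge0:\sum_vz_v=\Lambda\}$, with $F_e(z)$ replaced by $\exp(-\sum_vp_{ve}z_v)$. Its value is at most $u^*_{\beta\lambda}$, because $-\sum_k\ln(1-\beta\lambda_k)\le\Lambda$ and $(1-y)^p\le1-py$. Now place each sensor independently at $v$ with probability $z_v/\Lambda$. Component $e$ is missed with probability
\[
\prod_k\Big(1-\frac{\lambda_k}\Lambda\sum_vp_{ve}z_v\Big)\le\exp\Big(-\sum_vp_{ve}z_v\Big),
\]
and \eqref{eq:thin} gives the claim. Fixing one sensor at a time and pruning as in Lemma~\ref{lem:round} makes the support polynomial.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

In Sections~\ref{sec:cut} and~\ref{sec:cover} we take $b_2=|E|$. The attacker then has a single plan, and \textbf{P1} maximizes the expected number of detected attacks. We give the components weights, drawn from a finite set that depends only on $\lambda$. Duplicating components realizes these weights, up to scaling, to any fixed precision.

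\subsection{The Lower Bound for Every Fleet}\label{sec:cut}

We prove that $\alpha^*(\lambda)\le1-c\eta$, which completes Theorem~\ref{thm:hell}. Let $H$ be a cubic graph with $N$ vertices, and let $\mc(H)$ be the largest fraction of its edges in a cut. For some absolute $\zeta\in(0,1)$, it is NP-hard to estimate $\mc(H)$ within an additive error $\zeta$ \cite{AK}. Fix an integer $Q\ge26/\zeta$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in this subsection may depend on $Q$, but not on $\lambda$.

We construct an instance whose optimal detected weight $D^*$ satisfies
\begin{equation}\label{eq:goal}
D^*=D_0+D_1\big(\mc(H)+\xi\big),\qquad|\xi|\le13/Q,\qquad D_1\ge c'\eta D^*,
\end{equation}
where $D_0,D_1$ are computable and $c'>0$ is absolute. An algorithm with factor $1-c'\zeta\eta/3$ would estimate $\mc(H)$ within $5\zeta/6$, so \eqref{eq:goal} suffices.

Let $c_1>0$ be a small absolute constant, chosen at the end. In Case~1 we have $\eta_0>c_1\eta_1$, and we set $\phi=\sqrt\lambda$ and $h_0=\sqrt{\eta_0}$. In Case~2 we have $\eta_0\le c_1\eta_1$, and we set $\phi=-\sqrt X$ and $h_0=\sqrt{\eta_1}$. In both cases $h_0^2=\Omega(\eta)$, the function $\phi$ is nonincreasing, and $\phi(x)-\phi(2x)\le h_0$ for all $x$, with equality at some integer $k$.

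\paragraph{The core.}
Taking disjoint copies of $H$, we may assume that $k$ divides $N$. Let $t=2QN/k$. In the fleet $\lambda^{[t]}$, rank $j$ has accuracy $\lambda(j/t)$. Split each of the rank intervals $(tk/2,tk]$ and $(2tk,5tk/2]$ into $Q$ consecutive blocks of $N$ ranks. Each interval contains a block on which $\phi$ varies by at most $h_0/Q$. We call these the upper and lower blocks.

Let $j_0+1$ be the first rank of the upper block, and let $n_0\le5QN$ be the last rank of the lower block. The \emph{band} consists of the ranks $j_0+1,\dots,n_0$. Across the band, $\phi$ falls by some $h\ge h_0$.

The \emph{core} has $n_0$ nodes: the $N$ vertices of $H$, $j_0$ \emph{heavy} nodes, and $n_0-j_0-N$ \emph{light} nodes. Each heavy or light node monitors only one private component. Its weight will be chosen so that a unit of accuracy is worth at least as much at a heavy node as at any other core node. By exchanges, a best assignment of the fleet to the core then puts the ranks up to $j_0$ on the heavy nodes, and the band on the other core nodes.

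\paragraph{Case 1.}
Let $\lambda^+$ and $\lambda^-$ be the extreme accuracies in the band, and write $\lambda^\pm=\bar\lambda\pm\delta$. Then
\[
\delta=\tfrac12h\big(\sqrt{\lambda^+}+\sqrt{\lambda^-}\big)\ge\tfrac12h\sqrt{\lambda^+}\ge\tfrac12\sqrt{\eta_0\lambda_k}.
\]
Within each of the two blocks, the accuracy varies by at most $2\sqrt{\lambda^+}\,h/Q\le4\delta/Q$.

The network consists of the core. Each edge of $H$ is a component of weight $1$, monitored from its endpoints. Private components have weight $3$ at heavy nodes and $3(1-\bar\lambda)$ at light nodes. Write the accuracy at a nonheavy node as $\bar\lambda+Z_v$, where $|Z_v|\le\delta$. The undetected weight is
\[
\text{const}-3(1-\bar\lambda)\sum_{v\text{ nonheavy}}Z_v+\sum_{vw\in E(H)}Z_vZ_w.
\]
The first sum does not depend on how the band is assigned. The second is multilinear, so its minimum over $[-\delta,\delta]^N$ is $\frac32N\delta^2(1-2\mc(H))$. Giving the two sides of a maximum cut sensors from the two blocks attains this minimum up to $8\delta^2/Q$ per edge. We obtain the equality in \eqref{eq:goal} with $D_1=3N\delta^2\ge\frac34N\eta_0\lambda_k$ and $|\xi|\le4/Q$.

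Since $\eta_0\le\lambda_k$, \eqref{eq:chain} gives $\int_0^k\lambda\le k\lambda_k\Ex(1+I)^2=11k\lambda_k$. Hence $D^*\le3t\int_0^{4k}\lambda\le84QN\lambda_k$, and $D_1=\Omega(\eta_0D^*)$.

\paragraph{Case 2.}
Here the band consists of very accurate sensors, and the direct interaction used in Case~1 is too weak. We make the endpoints of each edge interact through the weak sensors of the fleet.

We need two facts. First, for $x'=\Lambda/\eta_0$ we have $\lambda(x')\le\eta_0$, so \eqref{eq:chain} gives
\begin{equation}\label{eq:second}
\sum_j\lambda_j^2\le16x'\eta_0^2\,\Ex I^4+\eta_0\Lambda=O(\eta_0\Lambda).
\end{equation}
Thus only $O(\eta_0t\Lambda)$ sensors of $\lambda^{[t]}$ have accuracy at least $1/2$. Second,
\[
\sqrt{\eta_1X(2k)}\le\lambda_k-\lambda_{2k}\le2\sqrt{\eta_0},
\]
so $X(2k)\le4c_1$. As $\eta_1\le X(2k)$, we get $X(4k)\le4X(2k)\le16c_1\le1/2$. Hence the best $n_0$ sensors have accuracy at least $1/2$. It follows that $n_0=O(\eta_0t\Lambda)$ and $t\Lambda\ge QN$.

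Let $X^-$ and $X^+$ be the extreme miss probabilities in the band, so that $\sqrt{X^+}-\sqrt{X^-}=h$. Put
\[
R=\Big\lfloor\frac{t\Lambda}{3N\ln Q}\Big\rfloor\ge1,\qquad M=\frac{3NR}2,\qquad
\bar z=\frac{t\Lambda}{2M}\in[\ln Q,2\ln Q],\qquad p=e^{-\bar z},\qquad W=QX^+.
\]
For each edge $vw$ of $H$ we create $R$ gadgets, giving $M$ in total. A gadget has two new \emph{bundles} $B$ and $B'$, each made of $tb_1$ nodes with identical monitoring sets. It has three components:
\begin{itemize}
\item[--] one of weight $1$, monitored from $v$ and $B$;
\item[--] one of weight $1$, monitored from $w$ and $B'$;
\item[--] one of weight $W/p$, monitored from $B$ and $B'$.
\end{itemize}
Private components have weight $3R$ at heavy nodes and $3Rp$ at light nodes. Let $X_v$ be the miss probability of the sensor at $v$, and let $q$ and $q'$ be the products of the miss probabilities in $B$ and $B'$. The undetected weight of the gadget, which we call its loss, is
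\[
X_vq+X_wq'+(W/p)qq'.
\]

\emph{Lower bound on the undetected weight.} We only help \textbf{P1} by giving the core and the bundles separate copies of the fleet. We may then assume that the nonheavy core nodes carry the band. Put $g=\sqrt{X_vX_w}$ and $y=\sqrt{qq'}/p$. The loss of a gadget is at least $p(2gy+Wy^2)$. Completing the square in $y-1$ gives
\[
2gy+Wy^2\ge2g+W+2(X^++W)(y-1)-\frac{(X^+-g)^2}W.
\]
Since $0\le X^+-g\le X^+-X^-\le2h\sqrt{X^+}$, the last fraction is at most $4h^2/Q$.

The average of $y$ over the gadgets is at least $1-O(\eta_0)$. Indeed, only a fraction $O(\eta_0)$ of the gadgets have a sensor of accuracy above $1/2$ in a bundle. For the other gadgets, \eqref{eq:second} and the inequality $-\ln(1-r)\le r+r^2$ on $[0,1/2]$ show that the values $-\ln\sqrt{qq'}$ sum to at most $(1+O(\eta_0))M\bar z$. Jensen's inequality gives the claim, as $\eta_0\le c_1$ is small.

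Finally,
\[
2g=X_v+X_w-\big(\sqrt{X_v}-\sqrt{X_w}\big)^2.
\]
The linear terms of all gadgets and the light nodes together contribute $3Rp\sum_{v\text{ nonheavy}}X_v$, which is a constant. By convexity in the variables $\sqrt{X_v}$, the squared term has average at most $h^2\mc(H)$. Let $U_0$ be the sum of that constant, of $pMW$, and of the undetected weight at the heavy nodes. The total undetected weight is at least
\begin{equation}\label{eq:lb}
U_0-pM\big(h^2\mc(H)+4h^2/Q+O(\eta_0)\big).
\end{equation}

\emph{Upper bound on the undetected weight.} Fill the core with the best $n_0$ sensors as above, giving the two sides of a maximum cut sensors from the two blocks. On each cut edge, $(\sqrt{X_v}-\sqrt{X_w})^2\ge(1-4/Q)h^2$.

In each gadget, set $z_B=\bar z+\theta$ and $z_{B'}=\bar z-\theta$, where $\theta\in[-\bar z,\bar z]$ minimizes $X_ve^{-\theta}+X_we^\theta$. The minimum is $2g$ unless one of $X_v,X_w$ is less than $p^2$ times the other. In that case it is at most $2pX^+$, and $h\ge(1-p)\sqrt{X^+}$, so it is at most $8h^2/Q$.

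The numbers $z_B$ of all bundles sum to $t\Lambda$. Send each remaining sensor independently to a free node of bundle $B$ with probability $z_B/(t\Lambda)$. These sensors have total accuracy at least $t\Lambda-n_0=(1-O(\eta_0))t\Lambda$. If the bundles that monitor a component have $z$-values summing to $z\le2\bar z$, they therefore miss it with probability at most
\[
e^{-(1-O(\eta_0))z}\le(1+O(\eta_0))e^{-z}.
\]
Each gadget has expected loss at most $p(2g+W+8h^2/Q+O(\eta_0))$. The expected total undetected weight is thus at most
\begin{equation}\label{eq:ub}
U_0-pM\big(h^2\mc(H)-12h^2/Q-O(\eta_0)\big).
\end{equation}

We have $\eta_0\le c_1h^2$, and the constants in the terms $O(\eta_0)$ do not depend on $c_1$. Choose $c_1$ so that these terms are at most $h^2/Q$. Then \eqref{eq:lb} and \eqref{eq:ub} give the equality in \eqref{eq:goal} with $D_1=pMh^2$ and $|\xi|\le13/Q$. The total weight is at most $M(2+W/p)+3Rn_0=O(M)$, so $D_1=\Omega(\eta_1D^*)$. This proves Theorem~\ref{thm:hell}. \qed

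\subsection{The Exact Threshold}\label{sec:cover}

We prove that $\alpha^*(\lambda)\le\alpha_\infty(\lambda)$, whether or not sensors may share nodes. With Lemma~\ref{lem:exact}, this completes Theorem~\ref{thm:exact}.

We use the following form of Feige's theorem \cite{Feige,FLT}. For every $\varepsilon>0$, given a set system on $N$ points and an integer $t$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[--] some $t$ sets cover all the points;
\item[--] for every $j$, any $j$ sets cover at most $(1-e^{-j/t}+\varepsilon)N$ points.
\end{itemize}
In \cite{FLT} the bound has $(1-1/t)^j$ in place of $e^{-j/t}$, for $j$ up to any fixed multiple of $t$. The form above follows because $t$ may be assumed large and the bound is trivial for $j\ge t\ln(1/\varepsilon)$.

Take $b_1$ disjoint copies of the system, with sets as nodes and points as components. Components of copy $k$ have weight $W_k=1/(1-\alpha_\infty\lambda_k)$, and the fleet is $\lambda^{[t]}$. In the first case, covering copy $k$ with the $t$ copies of sensor $k$ detects weight at least $N\sum_kW_k\lambda_k$.

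In the second case, suppose that a positioning puts total accuracy $ty_k$ in copy $k$, so that $\sum_ky_k\le\Lambda$. Switch each sensor on independently, with probability equal to its accuracy. The detection probability of a component is the probability that an active sensor monitors it. By Jensen's inequality, the detected weight is at most $N\sum_kW_k(1-e^{-y_k}+\varepsilon)$.

Let $y_k^*=-\ln(1-\alpha_\infty\lambda_k)$. Then $\sum_ky_k^*=\Lambda$ and $W_ke^{-y_k^*}=1$. Concavity gives
\[
\sum_kW_k(1-e^{-y_k})\le\sum_kW_k(1-e^{-y^*_k})+\sum_k(y_k-y_k^*)\le\alpha_\infty\sum_kW_k\lambda_k.
\]
Since $\varepsilon$ is arbitrary, any factor above $\alpha_\infty$ would distinguish the two cases. \qed

\subsection{Undetected Attacks}

Theorem~\ref{thm:miss}(b) follows from the next gap statement.

\begin{lemma}\label{lem:gap}
Fix fleets $\mu,\lambda$ with $\lambda_1<1$, and a rational $x>0$ with $A=A_\mu(x)>0$. For each $d\ge2$ there is $\Delta=O(\sqrt{d\log d})$, with a constant depending on $\mu,\lambda,x$, such that the following holds. Given $t$ and a network of overlap $d$ with $b_2=1$, it is NP-hard to produce a correct assertion among
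\[
u^*_{\lambda^{[t]}}\le G_\lambda(x)^d(1-\lambda_1)^{-\Delta}
\qquad\text{and}\qquad
u^*_{\mu^{[t]}}\ge A^d/4
\]
in the following sense: a polynomial-time reduction from an NP-hard problem maps yes-instances to games satisfying the first inequality, and no-instances to games satisfying the second.
\end{lemma}

Indeed, if \eqref{eq:cond} fails, then by continuity $A_\mu(x)>KG_\lambda(x)^\gamma$ at a rational $x$. For large $d$, an algorithm as in Theorem~\ref{thm:miss}(b) would return $\overline u_{\mu^{[t]}}(\sigma^1)<A^d/4$ on yes-instances. This is impossible on no-instances.

\begin{proof}
A Label Cover instance is a biregular bipartite graph on $\mathcal L\cup\mathcal R$, with a map $\pi_{iw}:[R]\to[L]$ on each edge $iw$. Labels $r_i$ and $l_w$ satisfy that edge if $\pi_{iw}(r_i)=l_w$. For every $\delta\in(0,1/2)$, with $R,L\le\delta^{-O(1)}$, it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\delta$ of the edges can be satisfied \cite{ALMSS,Raz,Feige}. With $b_1$ the size of $\lambda$, put
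\[
\theta=\frac A{4d},\quad\tau=\frac\theta{\sqrt d},\quad\delta=\frac{\theta\tau^3}{8b_1},\quad
M=\Big\lceil\frac{2d^2}\theta\Big\rceil,\quad
\Delta=\Big\lceil\sqrt d+\sqrt{\tfrac d2\ln(4b_1R)}\Big\rceil.
\]

\emph{Construction.} Choose an integer $t_0\ge1$ such that $q=t_0x$ is an integer. Let $\omega(j)=\lambda(j/t_0)$ for $j\in[q]$, and let $P_k$ be the fraction of indices with $\omega(j)\ge\lambda_k$. The nodes are the triples $(w,h,o)$ with $w\in\mathcal R$, $h:[L]\to[q]$, and $o\in[M]$. Set $t=t_0n/q=n/x$.

For $i\in\mathcal L$, let $V_i$ contain the nodes whose first entry is a neighbor of $i$. A label $r\in[R]$ \emph{predicts} the accuracy $\omega(h(\pi_{iw}(r)))$ for the node $(w,h,o)\in V_i$. A tuple $(i,v_1,\dots,v_d)$ with $v_1,\dots,v_d\in V_i$ is \emph{admissible} if its nodes are distinct and, for all $r\in[R]$ and $k\in[b_1]$, label $r$ predicts an accuracy of at least $\lambda_k$ for at least $dP_k-\Delta$ of them. Each admissible tuple is a component, monitored from its $d$ nodes. The construction has polynomial size. The last paragraph of this proof, applied with $f\equiv1$, shows that admissible tuples exist.

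\emph{Satisfiable instances.} Given satisfying labels, place accuracy $\omega(h(l_w))$ at each node $(w,h,o)$. Each index of $[q]$ is used $n/q$ times, so this positioning uses exactly the ranks $1,\dots,n$ of $\lambda^{[t]}$. On $V_i$ it agrees with the predictions of $r_i$. With $a_{b_1+1}=0$, every component $e$ satisfies
\[
-\ln f_e(Y)\ge\sum_{k=1}^{b_1}(a_k-a_{k+1})(dP_k-\Delta)=-d\ln G_\lambda(x)-\Delta a_1.
\]
This is the first inequality.

\emph{Instances of value at most $\delta$.} Fix a positioning of $\mu^{[t]}$. Let $f(v)=1-Y_v$, and let $m_i$ be the mean of $f$ on $V_i$. By biregularity, $\Ex_im_i$ is the mean of $f$ on $V$, which is at least $A$. Define
\[
c_k(w,l)=\Ex_{h,o}\Big[f(w,h,o)\big(\mathbf 1\{\omega(h(l))\ge\lambda_k\}-P_k\big)\Big].
\]
For distinct $l$, the centered indicators are orthogonal. Bessel's inequality gives $\sum_lc_k(w,l)^2\le1$. Thus, for each $w$, the list of labels $l$ with $|c_k(w,l)|\ge\tau/2$ for some $k$ has at most $4b_1/\tau^2$ entries.

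Call $i$ \emph{correlated} if $|\Ex_{w\sim i}\,c_k(w,\pi_{iw}(r))|\ge\tau$ for some $r$ and $k$. For this $r$, the label $\pi_{iw}(r)$ is in the list of at least a fraction $\tau/2$ of the neighbors $w$. Label $i$ by $r$, and label each $w$ at random from its list, if nonempty. In expectation, at least a fraction $\tau^3/(8b_1)$ of the edges at $i$ are satisfied. By the choice of $\delta$, at most a fraction $\theta$ of $\mathcal L$ is correlated.

Call $i$ \emph{good} if it is not correlated and $m_i\ge\theta$. Then $\Ex_i[m_i\mathbf 1\{i\text{ good}\}]\ge A-2\theta$. For good $i$, draw $v_1,\dots,v_d$ independently from $V_i$, with probabilities proportional to $f$. For any $r$ and $k$, a draw is predicted an accuracy of at least $\lambda_k$ with probability at least $P_k-\tau/m_i\ge P_k-1/\sqrt d$. By Hoeffding's inequality and a union bound, one of the $b_1R$ counting conditions fails with probability at most $1/4$. Each node has probability at most $1/(M\theta)$, so a node is repeated with probability at most $1/4$. The tuple is therefore admissible with probability at least $1/2$. Equivalently,
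\[
\sum_{(v_1,\dots,v_d):\ (i,v_1,\dots,v_d)\in E}\ \prod_{j=1}^df(v_j)\ \ge\ \tfrac12\,|V_i|^d\,m_i^d.
\]
All the sets $V_i$ have the same size, and $|E|\le|\mathcal L|\,|V_i|^d$. By Jensen's inequality, an attack on a uniformly random component is missed with probability at least
\[
\tfrac12\,\Ex_i\big[m_i^d\,\mathbf 1\{i\text{ good}\}\big]\ge\tfrac12(A-2\theta)^d=\tfrac12A^d\Big(1-\frac1{2d}\Big)^d\ge\frac{A^d}4.
\]
This holds for every positioning, which proves the second inequality.
\end{proof}

\section{Conclusion}\label{sec:concl}

We gave a polynomial-time algorithm for the inspection game with heterogeneous sensors and arbitrary monitoring sets. Assuming $\PneNP$, its worst-case relative loss in detection rate is optimal up to an absolute constant for every fleet composition. Its guarantee is exactly optimal when the accuracies are within a factor of two. For imperfect sensors, its factor for undetected attacks has the optimal exponential growth in the overlap.

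The constants in Theorem~\ref{thm:hell} are far apart, and the exact detection threshold remains open when $\alpha(\lambda)<\alpha_\infty(\lambda)$. Our lower bounds for the detection rate use $b_2=|E|$, so better factors may be possible against a single attack. We have not evaluated the algorithm on benchmark networks.

\end{document}
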